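# Adaptive Scheduling of a Cascade with Arbitrarily Many Types

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner introduces an idea to $n$ areas, one at a time. An area follows the majority of the earlier areas if the margin reaches its threshold, and otherwise follows a random initial preference. For the full propagation setting, where every area observes all earlier decisions, Hajiaghayi, Mahini, and Sawant compute an optimal adaptive strategy in time $O(n^{t+1})$ when there are $t$ types of areas. We study this setting with no bound on the number of types. We first give a quasi-polynomial-time approximation scheme: for arbitrary thresholds and acceptance probabilities, it finds an adaptive strategy with at least $1-\varepsilon$ times the optimal expected number of adopters. No threshold is relaxed, although changing thresholds by one can change the optimum by a polynomial factor. We then show that computing the optimal value exactly, or following an optimal strategy, is $\#P$-hard when probabilities are given in binary.

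## 1 Introduction

When people imitate earlier adopters and earlier rejecters, the order in which they meet a new idea can decide its fate. A planner who controls this order must choose whom to approach while opinion is still open, and whom to save until a favorable majority has formed.

We use the model of Hajiaghayi, Mahini, and Sawant [9], which extends that of Arthur [1]. There are $n$ areas. Area $i$ has a positive integer *threshold* $c_i$ and an *initial acceptance probability* $p_i$. The pair $(p_i,c_i)$ is its *type*. The *balance* $x$ is the number of acceptances minus the number of rejections so far. When area $i$ is scheduled, it accepts if $x\ge c_i$ and rejects if $x\le -c_i$. Otherwise it follows its initial preference, which is to accept with probability $p_i$, independently of the other areas. This is the *full propagation* setting, and all our results concern it.

An *adaptive spreading strategy* chooses each area after seeing the previous decisions. We write $\mathrm{OPT}$ for the largest expected number of adopters that such a strategy can obtain.

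The purpose of the model is to let areas differ. Yet the known algorithm is efficient only when they fall into a constant number of types. Rounding the data to a few types can destroy almost all of the value (Appendix A). We ask what the planner can compute when every area may have its own type.

### 1.1 Related Work

Chierichetti, Kleinberg, and Panconesi [3] introduced cascade scheduling on graphs. For a single fixed type, they obtain a linear expected number of adopters on every graph. Hajiaghayi, Mahini, and Sawant [9] introduced multiple types and gave the $O(n^{t+1})$ dynamic program for full propagation. They also proved that evaluating a fixed schedule is $\#P$-hard on general graphs, but takes polynomial time under full propagation. We know of no earlier approximation scheme or hardness result for adaptive scheduling under full propagation with unboundedly many types.

Processing an adaptive strategy in blocks is an idea from stochastic knapsack, due to Bhalgat, Goel, and Khanna [2] and developed by Li and Yuan [11]. Their schemes relax the capacity. Fu, Li, and Xu [8] give a scheme for stochastic dynamic programs whose internal value is nondecreasing and takes constantly many values. Our balance has neither property. De [4] avoids relaxing the capacity in a non-adaptive knapsack problem by treating small and large variance separately, with a central limit theorem for the latter. Our two phases follow a similar division.

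We also use the classical greedy rule for unit jobs with deadlines [10], the Skorokhod embedding [12], and standard changes of measure.

### 1.2 Our Results

Probabilities are rational numbers written in binary. Our main result removes the restriction on the number of types.

**Theorem 1.** *Consider the full propagation setting with arbitrary types. For every $\varepsilon\in(0,1/2)$, a deterministic algorithm computes an adaptive spreading strategy with at least $(1-\varepsilon)\mathrm{OPT}$ expected adopters. Its running time is $n^{(\log n/\varepsilon)^{O(1)}}$ times a polynomial in the input length.*

The guarantee is multiplicative, so it also covers unappealing ideas whose value comes from rare, large cascades.

The algorithm rests on a structural fact: **a nearly optimal planner can keep the areas in polylogarithmically many lists, take areas only from the ends of these lists, and rebuild the lists once.** To prove it, we let such a planner imitate an optimal strategy. She reports slightly pessimistic outcomes to that strategy. This barely changes its behavior, but gives her a growing lead in the balance, which pays for the errors of imitation.

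The exponent in Theorem 1 is large and we have not optimized it. The next theorem, proved in Appendix B, explains why we approximate.

**Theorem 2.** *In the full propagation setting, both of the following tasks are $\#P$-hard under polynomial-time Turing reductions, even if every $p_i<1/2$: computing $\mathrm{OPT}$ exactly, and computing the next area of an optimal adaptive strategy from the history.*

The reduction uses exponentially small probabilities. It does not exclude a polynomial-time approximation scheme, whose existence we leave open.

## 2 Notation and Preliminaries

We may assume $c_i\le n$. Let $q_i=1-p_i$, $\mu_i=p_i-q_i$, and $\mu_i^\pm=\max\{0,\pm\mu_i\}$. For a vector $f$, write $f(S)=\sum_{i\in S}f_i$. Fix a total order $\prec$ on the areas in which thresholds are nondecreasing.

We describe the problem as a one-player game. A state $(R,x)$ consists of the remaining areas and the balance. The player may stop, or remove an area $i\in R$ in one of three ways.

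- **Poll** $i$, which is legal if $x>-c_i$. The balance changes by $X_i$, which is $1$ with probability $p_i$ and $-1$ otherwise. The player gains $1$ if $X_i=1$.
- **Collect** $i$, which is legal if $x\ge c_i$. The balance and the gain both increase by $1$.
- **Discard** $i$, which changes nothing else.

Given numbers $\bar c_i\ge c_i$, the *relaxed game* permits polling $i$ whenever $x>-\bar c_i$. A strategy is *eager* if it never discards and it collects the $\prec$-first remaining area whenever that is legal. The next two lemmas are proved in Appendix C.

**Lemma 1.** *The game has value $\mathrm{OPT}$, and each game strategy yields a spreading strategy that is at least as good. From any state, the relaxed game has an optimal strategy that is deterministic and eager.*

**Lemma 2.** *At the cost of a factor $1-O(\varepsilon)$, we may assume that $\mathrm{OPT}\ge\varepsilon/n^3$ and that $p_i,q_i\ge\varepsilon^2/n^5$ for all $i$.*

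Let $L=\lceil C_0\varepsilon^{-1}\ln(n/\varepsilon)\rceil$, where $C_0$ is a large absolute constant. Constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ do not depend on $C_0$. Set
$$F=L^{72},\quad \kappa=L^{-38},\quad \Lambda=\kappa F/4=L^{34}/4,\quad \alpha=L^{-39},\quad \gamma=L^{-73},\quad \eta=L^{-16}.$$
We assume $n\ge F$, since otherwise a dynamic program over all subsets is fast enough.

An event holds *with high probability* (w.h.p.) if it fails with probability $e^{-\Omega(L)}$. This permits union bounds over $\mathrm{poly}(n)$ events. We use the following consequence of Freedman's inequality [7]. If $v\ge L$, a martingale with increments $O(1)$ and total conditional variance $O(v)$ stays within $O(\sqrt{Lv})$ of its start w.h.p.

## 3 An Approximation Scheme for Adaptive Strategies

Let $b_0=0$ and $b_k=\lfloor(1+\alpha)b_{k-1}\rfloor+1$. *Band* $k$ contains the areas with $b_{k-1}<c_i\le b_k$. There are $K\le L^{40}$ bands.

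For $i$ in band $k$, set $\bar c_i=c_i$ if $c_i\le3F$, and $\bar c_i=b_k$ otherwise. Let $V(R,x)$ be the value of this relaxed game. Then $V([n],0)\ge\mathrm{OPT}$.

**Piles.** Two areas belong to the same *pile* if they have the same $\bar c_i$ and the same $\lfloor\log_{1+\gamma}(q_i/p_i)\rfloor$. Each pile is sorted by $\prec$. There are $O(FL/\gamma)=O(L^{146})$ piles.

**Queues.** Given a remaining set $R$, let $C_k$ be its part in band $k$. For a set $S$ of areas, define
$$D_k(S)=\max_{b_{k-1}<z\le b_k}\Big(z-|\{i\in C_k\setminus S:c_i<z\}|\Big),$$
where $z$ ranges over integers. If the balance is at least $D_k(S)$, all of $C_k\setminus S$ can be collected in the order $\prec$.

Scan $C_k$ in nonincreasing order of $p_i$, starting with empty lists $T_k$ and $B_k$. Append $i$ to $T_k$ if $D_k(T_k\cup\{i\})=D_k(\emptyset)$, and to $B_k$ otherwise. These $2K$ lists are the *queues* of $R$.

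**Two-phase strategies.** In the first phase, each move polls or discards the last remaining area of a pile, or collects the first one. The strategy may *switch* once, and then forms the queues of the remaining set. In the second phase, each move polls the first remaining area of a queue, or collects all remaining areas of a band. The strategy may stop at any time. All moves must be legal in the original game.

The following lemmas are proved in Sections 4 and 5.

**Lemma 3.** *There is a randomized first phase, with gain $g$, that either stops, or switches in a state $(R',x')$ and names an integer $x$ with $-3F\le x\le\min\{g,x'-\Lambda\}$. It satisfies*
$$E\big[g+\mathbf 1_{\rm switch}V(R',x)\big]\ge(1-O(1/L))\,\mathrm{OPT}-ne^{-\Omega(L)}.$$

**Lemma 4.** *Let $0\le g\le n$ and $-3F\le x\le\min\{g,x'-\Lambda\}$. From any state $(R,x')$ there is a randomized second phase whose expected gain $G$ satisfies*
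$$g+G\ge(1-O(1/L))\big(g+V(R,x)\big)-ne^{-\Omega(L)}.$$

*Proof of Theorem 1.* A first-phase state is described by the balance and one interval in each pile. A second-phase state is described by the intervals at the switch, one suffix of each queue, and the balance. Hence there are $n^{O(L^{146})}$ states.

Backward induction finds an optimal two-phase strategy, using rational numbers of polynomial length. Randomization cannot improve on this strategy. By Lemmas 3 and 4, its value is at least $(1-O(1/L))\mathrm{OPT}-ne^{-\Omega(L)}$. By Lemma 2 this is $(1-O(\varepsilon))\mathrm{OPT}$. Apply Lemma 1 and rescale $\varepsilon$. ∎

## 4 Building a Lead

*Proof of Lemma 3.* The planner simulates an optimal eager strategy for the relaxed game, which we call the *model*. For areas $i,f$ in the same pile,
$$\frac{p_i}{p_f}=1+q_i\Big(\frac{q_f/p_f}{q_i/p_i}-1\Big)=1\pm O(\gamma q_i),\qquad q_f=(1\pm O(\gamma))q_i.\tag{1}$$

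When the model collects from a pile, the planner collects her first remaining area of that pile. When the model polls $i$, she takes her last remaining area $f$ of the same pile. With probability
$$1-p_i(1-\kappa q_i)/p_f\in[\kappa q_i/2,\;2\kappa q_i]$$
she discards $f$ and reports a rejection. Otherwise she polls $f$ and reports the outcome.

Her gain equals the model's gain. Her balance exceeds the model's by the number of discards. The simulation ends when the model stops or the sum of $q_i$ over its polls reaches $F$. Let $(R,x)$ and $(R',x')$ be the final states of the model and the planner. In the second case she switches, provided the inequalities in the lemma hold. She stops if they fail, or if a move is illegal. For the analysis, we continue past illegal moves with independent coins.

**Legality.** Number a pile $1,\dots,m$. After $j$ collections and $l$ polls of the model in this pile, the planner holds positions $j+1,\dots,m-l$. The model holds equally many positions, all greater than $j$. So the planner's collections are legal.

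W.h.p. the model sees at most $3F$ rejections, so both balances stay at least $-3F$. Then her polls are legal, because either $c_f=\bar c_i$ or $c_f>3F$. Also w.h.p., if the sum of the $q_i$ reaches $F$, there have been at least $\Lambda$ discards. Finally, $x\le g$ always holds.

**The remaining areas.** In the pile above, $R\setminus R'$ has at most $l$ elements, and they come after all elements of $R'$. Choose a bijection $\phi:R\setminus R'\to R'\setminus R$ that respects piles. It preserves $\bar c$ and does not increase thresholds.

By (1), we can give each $i\in R\setminus R'$ an independent "defect" of probability $O(\gamma q_i)$, and couple outcomes so that $\phi(i)$ accepts whenever $i$ accepts and has no defect. The defect probabilities sum to $O(\gamma F)=O(1/L)$.

Play an optimal relaxed strategy for $R$ on $R'$, sampling the outcome of $i$ conditionally on that of $\phi(i)$. If there is no defect, all moves are legal and no gain is lost. The defects are independent of the simulated run. Therefore
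$$V(R',x)\ge(1-O(1/L))V(R,x).\tag{2}$$

**Change of measure.** Let $Q$ be the law of the model's run with correct outcomes, and $P$ its law in the simulation. Under $P$, area $i$ accepts with probability $p_i(1-\kappa q_i)$. If $A_i$ is the indicator of acceptance, then
$$\frac{dP}{dQ}=\prod_i\big(1-\kappa(A_i-p_i)\big),$$
where the product is over the model's polls. Under $Q$, w.h.p. $|\sum(A_i-p_i)|=O(\sqrt{LF})$ and $\sum(A_i-p_i)^2=O(F)$. In that case
$$\ln\frac{dP}{dQ}\ge-O(\kappa\sqrt{LF}+\kappa^2F)\ge-O(1/L).$$

By optimality, $E_Q[g+V(R,x)]=V([n],0)$, and $V(R,x)=0$ if the model has stopped. Since $0\le g+V(R,x)\le n$, we get
$$E_P[g+V(R,x)]\ge(1-O(1/L))\mathrm{OPT}-ne^{-\Omega(L)}.$$
Together with (2) and the legality bounds, this proves the lemma. ∎

## 5 Scheduling with a Lead

We prepare for Lemma 4 with three lemmas. Throughout this section, $C_k$, $D_k$ and the queues are those of the starting set $R$.

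### 5.1 Collecting Whole Bands

Consider an eager strategy started at $(R,x)$. A *round* is the possibly empty sequence of collections before the first poll, between two polls, or after the last poll. Band $k$ *closes* in the first round that ends with balance at least $b_k$. It is *open* until then, and empty afterwards. Let $S$ be the set polled so far, and let $o=x+\sum_{i\in S}X_i$.

**Lemma 5.** *(a) When band $k$ closes, $o+\sum_{h<k}|C_h\setminus S|\ge D_k(S)$.*

*(b) At the end of a round, all areas collected from open bands lie in the first open band $k$. Their number $u$ is at most $\alpha b_{k-1}$.*

*Proof.* After a round, every remaining threshold exceeds the balance. So collections occur at strictly increasing balances, and in the order $\prec$. The $j$th collection occurs at balance $o_j+j-1$, where $o_j$ is the value of $o$ at that time. Thus the $o_j$ are nondecreasing.

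In the round where band $k$ closes, $o$ is at least every $o_j$ so far. This is clear if the round is nonempty. If it is empty, it holds because the last nonempty round ended below $b_k$.

Fix $z\in(b_{k-1},b_k]$, and let $t$ be the number of areas in $R\setminus S$ with threshold below $z$. These are the first $t$ areas collected. If there has been a $(t+1)$st collection by the end of the round, then $z\le o_{t+1}+t\le o+t$. Otherwise the round ends at balance $o+t\ge b_k\ge z$. Since this holds for every $z$, (a) follows.

For (b), all collections so far occurred at balances below $b_k$. Those from band $k$ occurred at distinct balances above $b_{k-1}$. Hence $u\le b_k-b_{k-1}-1\le\alpha b_{k-1}$. ∎

### 5.2 Two Queues per Band

Replacing a poll by a poll with larger $p_i$ improves the expected balance. But it may reveal less randomness, and an adaptive strategy can depend on that information. We therefore match polls by the *weight*
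$$w_i=1-(\mu_i^+)^2>0.$$
It exceeds the variance $1-\mu_i^2$ of $X_i$ by at most $\mu_i^-$. Fix a band and omit its index.

**Lemma 6.** *There is a coordinatewise nondecreasing map $s\mapsto r$ from $[0,1]^C$ to itself, such that along each queue $r$ consists of ones, then at most one fractional entry, then zeros. If $s$ is supported on $S$, then*

1. *$w\cdot r=w\cdot s$;*
2. *$f\cdot r\ge f\cdot s$ for each $f\in\{p,\ \mu,\ -q,\ -\mu^-\}$;*
3. *$\mu\cdot r-r(B)\ge\mu\cdot s-(D(S)-D(\emptyset))$.*

*Proof.* A *prefix* means a possibly empty prefix of the order in which $C$ was scanned. Put $\nu=D(S)-D(\emptyset)\ge0$. We first show that every prefix $U$ satisfies
$$|S\cap U|\le|T\cap U|+\nu.\tag{3}$$
Let a subscript ${<}z$ select the areas with threshold below $z$, and let $\mathrm{cap}(z)=D(\emptyset)-z+|C_{<z}|$. Then $\nu=\max_z(|S_{<z}|-\mathrm{cap}(z))$.

Take the largest $z$ with $|(T\cap U)_{<z}|=\mathrm{cap}(z)$. It exists because some capacity is zero. Each area of $B\cap U$ was refused because a capacity above its threshold was full, so its threshold is below $z$. Hence all of $U\setminus U_{<z}$ lies in $T$. Together with $|S_{<z}|\le\nu+\mathrm{cap}(z)$, this gives (3).

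Write $w_s(U)=\sum_{i\in U}w_is_i$, and define
$$\beta=\max_{U\text{ a prefix}}\big(w_s(U)-w(T\cap U)\big).$$
Define $r$ by filling $B$ from the front to weight $\beta$, and $T$ from the front to weight $w_s(C)-\beta$. These amounts lie in $[0,w(B)]$ and $[0,w(T)]$. Both are nondecreasing in $s$. This gives the stated form of $r$ and item 1.

Let $U^*$ attain the maximum. Then $r=1$ on $T\cap U^*$, $r=0$ on $B\setminus U^*$, and $w_r(U^*)=w_s(U^*)$. For a prefix $U\subseteq U^*$,
$$w_r(U)=w(T\cap U)+\min\{\beta,w(B\cap U)\}\ge w_s(U).$$
For a prefix $U\supseteq U^*$, the choice of $U^*$ gives
$$w_r(U\setminus U^*)=\min\{w_s(C\setminus U^*),\,w(T\cap(U\setminus U^*))\}\ge w_s(U\setminus U^*).$$

Summation by parts now gives $f\cdot r\ge f\cdot s$ whenever $f_i/w_i$ is a nondecreasing function of $p_i$. The same holds for the sums restricted to $C\setminus U^*$. We have $w_i=1$ for $p_i\le1/2$ and $w_i=4p_iq_i$ otherwise. So the condition holds for $f=1$, $-q$ and $-\mu^-$. It therefore holds for $p=1-q$ and $\mu=1-2q$, which proves item 2.

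Using $f=1$ on $C\setminus U^*$ and then (3), we obtain
$$r(T)\ge|T\cap U^*|+s(C\setminus U^*)\ge s(C)-\nu.$$
Thus $\mu\cdot r-r(B)=r(T)-2q\cdot r\ge s(C)-\nu-2q\cdot s$, which is item 3. ∎

### 5.3 Imitating the Optimal Strategy

The planner and the model will poll quite different areas. We connect their outcomes through normal variables. The next lemma is proved in Appendix C.

**Lemma 7.** *Let $L\le v\le2n$. Suppose a procedure adaptively polls at most $n$ areas, and the sum $W=\sum(1-\mu_i^2)$ over its polls is always at most $2v$. Its run can be coupled with a standard normal variable $Z$ so that w.h.p.*
$$\Big|\sum(X_i-\mu_i)-\sqrt v\,Z\Big|=O\big(L(\sqrt{|W-v|}+v^{1/4})\big).$$

*Proof of Lemma 4.* The model is now an optimal eager strategy for the relaxed game from $(R,x)$. We first define the planner's run without regard to legality. The actual strategy stops before its first illegal move.

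**The planner's moves.** She draws independent uniform numbers $t_i\in(0,1)$, one for each area. Let $S$ be the set polled by the model so far. Put $s_i=0$ outside $S$. On $S$, put $s_i=1$ if $p_i\ge1/2$, and $s_i=1-\eta$ otherwise. Obtain $r$ from $s$ by applying Lemma 6 in each band.

After each poll of the model, the planner extends her polled set to $S'=\{i:r_i>t_i\}$. This only requires polls at the fronts of queues. When bands close for the model, she collects what remains of them, in increasing order. Her moves depend only on the model's run and the $t_i$.

**The model's outcomes.** Let $\delta=L^{-6}$, $a=L^{-5}$, and $v_j=L^{41}(1+\delta)^{j-1}$. Divide the model's run into blocks. Block $j$ ends when the weight polled in it reaches $v_j$, or when the model stops. Let $J$ be the first index with $v_J>n$. There are at most $J\le L^7$ blocks.

The planner's block $j$ is her response to the model's block $j$. At most $2K$ entries of $r$ are fractional. By Lemma 6(1), her block has weight at most $v_j+1+4K\le2v_j$. If the model's block reaches weight $v_j$, hers has weight at least $(1-\eta)v_j-4K$. So Lemma 7, with $v=v_j$, applies to both blocks.

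Draw a standard normal $Z_0$. For $j=1,2,\dots$, do the following.

1. Sample the model's block $j$ from the coupling of Lemma 7, conditioned on its normal variable being $Y_j=Z_{j-1}-a$.
2. Carry out the planner's block $j$, whose moves are now fixed.
3. Sample its normal variable $Z_j$, conditioned on the outcomes she observed.

After the model stops, draw the remaining $Z_j$ independently. Given everything before step 2, $Z_j$ is standard normal. Hence the $Z_j$ are independent, and the model's run is independent of the $t_i$.

Let $P$ be the joint law of $Y_1,\dots,Y_J$ and the model's run. Let $Q$ be the corresponding law when the $Y_j$ are standard normal. Under $Q$ the model has correct outcomes, and
$$\frac{dP}{dQ}=\exp\Big(-a\sum_jY_j-Ja^2/2\Big).\tag{4}$$
Since $a\sqrt{JL}\le L^{-2}$, this ratio is at least $1-O(1/L)$ w.h.p. under $Q$. Its second moment is $e^{Ja^2}=O(1)$. By Cauchy–Schwarz, an event that holds w.h.p. under $Q$ also holds w.h.p. under $P$. All bounds in the next three steps hold simultaneously w.h.p.

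**Comparing the noise.** Let $M$ and $M'$ be the running sums of $X_i-\mu_i$ for the model and the planner. Consider any moments of their $j$th blocks. Put $v=v_j$ and $N=\mu^-(S)$.

By Lemma 6(2), the sum of $\mu_i^-$ over the planner's earlier blocks is at most $N+2K$. So in every block $i<j$, for either of them, $|W-v_i|=O(\eta v+N+K)$. The current blocks contribute $O(\sqrt{Lv})$. Lemma 7 gives
$$M'-M\ge\sum_{i<j}\sqrt{v_i}\,(Z_i-Z_{i-1}+a)-O(\sqrt{Lv})-O\big(L^8(\sqrt{\eta v+N+K}+v^{1/4})\big).$$

All $|Z_i|$ are at most $\sqrt L$, and the $v_i$ increase. By summation by parts, the terms involving the $Z_i$ total $O(\sqrt{Lv})$ in absolute value. The terms involving $a$ total at least $(a/\delta)(\sqrt v-\sqrt{v_1})\ge L\sqrt v-L^{22}$. For the errors, we use
$$L^8\sqrt{\eta v}=\sqrt v,\qquad L^8\sqrt K\le L^{28},$$
$$O(L^8\sqrt N)\le\eta N/2+O(L^{32}),\qquad O(L^8v^{1/4})\le\sqrt v+O(L^{16}).$$
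It follows that
$$M'-M\ge L\sqrt v/2-\eta N/2-O(L^{32}).\tag{5}$$

**Collections are legal.** Suppose the planner has responded to all polls in $S$ and has collected exactly the bands below $k$. Define
$$y=o+\sum_{h<k}|C_h\setminus S|=x+M+\sum_{h\ge k}\mu(S\cap C_h)+\sum_{h<k}\big(|C_h|-2q(S\cap C_h)\big).$$
Her balance $y'$ is the last expression with $x',M',S'$ in place of $x,M,S$.

We compare the two sums over bands in three steps. Replacing the indicator of $S$ by $s$ increases them by at least $\eta N$ in total, since $2q_i\ge\mu_i^-$. Replacing $s$ by $r$ does not decrease them, by Lemma 6(2). Replacing $r$ by the indicator of $S'$ changes them by $O(\sqrt{KL})$. The last bound is Hoeffding's inequality, since given the model's run at most $2K$ entries are rounded, independently and without bias. With (5), we obtain
$$y'\ge y+\Delta,\qquad\text{where }\Delta=(\Lambda+L\sqrt v+\eta N)/2.\tag{6}$$

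By the definition of the queues, $D_k(S')\le D_k(\emptyset)+|S'\cap B_k|$. Repeating the comparison with Lemma 6(3) in band $k$ gives
$$y'-D_k(S')\ge y-D_k(S)+\Delta.$$
When band $k$ closes, the right side is positive by Lemma 5(a). So the planner can collect the band.

**Polls are legal.** Suppose the model next polls an area of band $h$. Its balance is $y+u$, which is at least $1-b_h\ge-(1+\alpha)b_{h-1}$. By Lemma 5(b),
$$y\ge-(1+2\alpha)b_{h-1}.$$
The planner responds with polls in band $h$ of total weight at most $5$. Their values $\mu_i^-$ therefore sum to at most $5$. Since (5) holds at every moment of her block, her balance stays at least $y+\Delta-5$ during the response.

It suffices to show that $y+\Delta-5\ge-b_{h-1}$. This is immediate if $y\ge-b_{h-1}$. Otherwise $b_{h-1}<-y\le3F+N+|M|$. Since $|M|=O(J\sqrt{Lv})$,
$$2\alpha b_{h-1}\le6L^{33}+2\alpha N+O(\alpha L^8\sqrt v)\le\Delta-5,$$
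and the claim follows. So w.h.p. every move is legal.

**Comparing the gains.** At the end of the run, let
$$H=\sum_{h\text{ open}}p(S\cap C_h)+\sum_{h\text{ closed}}\big(|C_h|-q(S\cap C_h)\big),$$
and define $H'$ in the same way from $S'$.

A poll of $i$ has conditional expected gain $p_i$. So $E_QH=V(R,x)-E_Qu$, and the planner's expected gain, ignoring legality, is $EH'$. If $u>0$, the model's balance has exceeded $b_{k-1}$, where $k$ is the first open band. Its balance never exceeds $g$ plus its gain. Hence $E_Qu\le\alpha(g+V(R,x))$.

By Lemma 6(2), the conditional expectation of $H'$ given the model's run is at least $(1-\eta)H$. By (4), $E_PH\ge(1-O(1/L))E_QH-ne^{-\Omega(L)}$. Stopping before an illegal move loses at most $ne^{-\Omega(L)}$ more. These bounds prove the lemma. ∎

## A Examples

Let $n=k^2$.

*Example 1.* Take $k$ areas of type $(1,n)$ and $n-k$ areas of type $(0,k)$. Then $\mathrm{OPT}=n$. Raising the second threshold to $k+1$ gives $\mathrm{OPT}=k$.

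*Example 2.* Take $k$ areas of type $(1/2+k^{-1/3},n)$ and $n-k$ areas of type $(0,k^{2/3})$, where $k$ is a large cube. By Hoeffding's inequality, $\mathrm{OPT}=(1-o(1))n$. Rounding the first probability to $1/2$ gives $\mathrm{OPT}=O(k)$.

## B Hardness Result

We reduce from the standard $\#P$-hard problem of counting the subsets of positive integers $a_1,\dots,a_m$ with sum $b$ (cf. [5]). The notation here is independent of Sections 2–5. The idea is that an optimal strategy leaves a random set of areas behind, and its last decision depends on a weighted sum over that set.

**The descent game.** Item $i$ has a *level* $\ell_i$ and a *value* $\pi_i$. The player starts at depth $0$, and at depth $d$ has two kinds of move.

- *Take* a remaining item with $\ell_i\ge d$, gain its value, and move to $d+1$.
- *Toss*, moving to $d-1$ with probability $\lambda$ and to $d+1$ otherwise.

Let $M=10^4m$, $\rho=1-1/M$, and $\lambda=\rho/(1+\rho)\in(0.49,0.5)$. Let $U(A,d)$ be the optimal expected gain with item set $A$. It is nonincreasing in $d$. The quantity $\rho^d$ is a martingale under tosses, and tosses alone ever reduce the depth by $h$ with probability $\rho^h$. So if no level in $A$ exceeds $\ell$, then $U(A,d)=\rho^{d-\ell}U(A,\ell)$ for $d\ge\ell$.

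**Encoding the sum.** Let $Q=(M(M-1))^{4m}$ and $\omega=1/(100mQ(b+\sum a_k))$. For $k\le m$, put
$$A_{2k-1}=\rho^{-2(m-k)}(1+\omega^k),\qquad A_{2k}=\rho^{-2(m-k)}(1+\omega^k+\omega^{m+1}a_k).$$
These numbers lie in $[1,1.1]$. For $T\subseteq[2m]$, define
$$\Psi(T)=\sum_{j\in T}A_j\,\rho^{2|\{h\in T:h>j\}|},\qquad \Psi^*=\sum_{k=1}^m(1+\omega^k)+\omega^{m+1}b.$$
Call $T$ a *solution* if it contains exactly one element of each pair $\{2k-1,2k\}$ and $\sum_{k:2k\in T}a_k=b$.

**Lemma 8.** *If $T$ is a solution, then $\Psi(T)=\Psi^*$. Otherwise $|\Psi(T)-\Psi^*|\ge\omega^{m+1}$.*

*Proof.* Write the difference as a polynomial in $\omega$. Its coefficients are multiples of $1/Q$, with absolute value at most $2m(b+\sum a_k)$. If a coefficient of degree at most $m$ is nonzero, the lowest such term dominates, and the absolute difference is at least $\omega^m/(2Q)\ge\omega^{m+1}$.

For $1\le k\le m$, the coefficient of $\omega^k$ is within $0.01$ of $|T\cap\{2k-1,2k\}|-1$. So these coefficients all vanish only if $T$ has one element of each pair. For such $T$, the difference equals $\omega^{m+1}(\sum_{k:2k\in T}a_k-b)$. ∎

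**The instance.** Let $\tau=\omega^{m+1}/10$, $\theta\in\{\Psi^*\pm\omega^{m+1}/2\}$, and $t\in[0,1]$. Choose an integer $D$, and then an even integer $f$, as sufficiently large polynomials in the input length. Put $f_j=f+jD$, $\sigma_j=\rho^{jD}$, and $\sigma=\sigma_{2m+1}$. The items are as follows.

| Item | Level | Value |
|---|---|---|
| $z_0$ | $f_0$ | $t\tau$ |
| $y_0$ | $f_0+1$ | $\tau$ |
| $z_j$, for $1\le j\le2m$ | $f_j-1$ | $2A_j\sigma_j$ |
| $y_j$, for $1\le j\le2m$ | $f_j$ | $A_j\sigma_j$ |
| last item | $f_{2m+1}$ | $3\rho(1-\rho)\theta\sigma$ |

Their total value is below $1$. We add *guards* of value $4M$. There are $f$ guards at level $f-1$, and one at each level strictly between $f_j$ and $f_{j+1}$, for $0\le j\le2m$.

Let $T$ contain each $j\in[2m]$ independently with probability $1-\lambda$, and put
$$\Gamma(\theta)=\sigma\,E\big[\rho^{\,2|T|+\mathbf 1[\Psi(T)<\theta]}\big].$$

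**Lemma 9.** *The best gains when the first non-guard move takes $z_0$ or $y_0$ are, respectively,*
$$G+t\tau+\Gamma\tau/\rho\qquad\text{and}\qquad G+\tau+\Gamma t\tau,$$
*up to errors $O(m\rho^D\sigma)$. Here $G$ does not depend on $t$. Every other first non-guard move loses $\Omega(\tau/M)$.*

*Proof.* **Guards.** Call a state *safe* if the remaining guards can all be taken consecutively. From an unsafe state, with probability $1-\rho$ the tosses never give a net reduction in depth, and then a guard is lost. A move that can make a safe state unsafe does so with probability at least $1/2$. It therefore loses at least $2$ in expected guard value, which is more than all other items are worth. So we need only consider strategies that stay safe.

Let $h$ be the net change in depth due to non-guard moves. There are $f_j-j$ guards with level less than $f_j$. A safe strategy must take all of them before making a non-guard move with $h\ge j$. Taking them any earlier only increases the depth at the non-guard moves.

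We may therefore assume that the player first takes $f$ guards and then plays stages $j=0,\dots,2m$. Stage $j$ starts at depth $f_j$ and ends when the depth first equals $f_j+1$. She then takes guards down to $f_{j+1}$. We omit guard values from now on.

**Stage $j\ge1$.** From a depth of at least $f_j-2$, the martingale $\rho^d$ bounds the probability of reaching the level $\ell$ of an earlier item during this stage by
$$\frac{\rho^{f_j-2}-\rho^{f_j+1}}{\rho^\ell-\rho^{f_j+1}}\le\frac4M\,\rho^{f_j-\ell}.$$
So earlier items contribute at most $48m\sigma_j/M$ during the stage. Later items, and all gains after the stage, contribute $O(m\sigma_{j+1})$. The total is below $0.01\sigma_j$.

Now count the gains from $z_j$ and $y_j$ during the stage, in units of $A_j\sigma_j$.

- At depth $f_j$ with both present, tossing gives $3\lambda$. Any other move gives at most $1$.
- At depth $f_j-1$ with both present, taking $z_j$ gives $3$. Any other move gives at most $2.25$.
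- At depth $f_j$ with only $y_j$ present, taking it gives $1$. Any other move gives at most $1/2$.

All margins exceed $0.01$. So the player tosses once. With probability $\lambda$ she takes both items, and otherwise she leaves both.

**Stage 0.** Taking $y_0$ gives at least $\tau$. Any move other than taking $z_0$ or $y_0$ gives at most $2\lambda\tau+O(m\sigma_1)=\tau-\Omega(\tau/M)$.

Thus she reaches depth $f_{2m+1}$ having left one of $z_0,y_0$, and the pairs indexed by the random set $T$. Put $\Phi_0=t\tau$ if $z_0$ is left, and $\Phi_0=\tau/\rho$ if $y_0$ is left.

**After the guards.** Suppose all levels in $A$ are at most $\ell$, and write $u(d)=U(A,d)$. For a set $I$ of items with levels greater than $\ell$, and for $d\ge\ell+D-2$,
$$U(A\cup I,d)\le u(d)+\sum_{i\in I}\big(\pi_i-(1-\rho)u(\ell_i)\big)^++\rho^{D-2}\pi(I).\tag{7}$$
Indeed, until depth $\ell$ is reached, tosses preserve the expectation of $u$, and taking $i$ lowers $u$ by at least $(1-\rho)u(\ell_i)$. Depth $\ell$ is reached with probability at most $\rho^{D-2}$, and from there $I$ adds at most $\pi(I)$.

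Let $j\in T$, let $A$ consist of the items left from earlier stages, and put $e=A_j\sigma_j$. Here $(1-\rho)u(f_j-1)<e$. At depth $f_j-1$, taking the new items immediately attains (7), apart from its last term. So, up to errors $O(\rho^D\sigma_j)$,
$$U(A+z_j,f_j-1)=2e+u(f_j),\qquad U(A+z_j+y_j,f_j-1)=3e+\rho u(f_j).$$
At depth $f_j$ the player either takes $y_j$, or tosses until she reaches $f_j-1$. These options give $(1+2\rho^2)e+\rho^2u(f_j)$ and $3\rho e+\rho^2u(f_j)$. The second is larger.

By induction, the items left behind are worth $\sigma(\Phi\pm O(m\rho^D))$ at depth $f_{2m+1}$, where
$$\Phi=3\rho\Psi(T)+\rho^{2|T|}\Phi_0.$$
The last item can be taken immediately or ignored. By (7), including it changes $\Phi$ to $\max\{\Phi,\ \rho\Phi+3\rho(1-\rho)\theta\}$, with the same order of error. By Lemma 8 and the choice of $\tau$, the second term is larger exactly when $\Psi(T)<\theta$. The expected value is thus a constant plus $\Gamma\Phi_0$, within the stated error. ∎

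*Proof of Theorem 2.* Let $\zeta=\rho^{f/2}$. Represent item $i$ by an area of type $(\zeta\pi_i,\ell_i+1)$. Add $N$ areas of type $(\lambda,n)$ to serve as tosses. These always follow their initial preferences, and contribute $N\lambda$ under every strategy. Depth is the negative of the balance.

Fix a spreading strategy. Its *null run* has the same sequence of toss outcomes, but all items initially prefer rejection. Exclude the event that two items prefer acceptance, and the event that the tosses alone raise the balance to $f-1$. Together they have probability at most $(\zeta\sum\pi_i)^2+\rho^{f-1}$. Outside these events no item is forced to accept. Item $i$ then accepts exactly when it prefers acceptance and is scheduled at depth at most $\ell_i$ in the null run.

The null run is independent of the items' preferences. It is a play of the descent game, possibly with wasted downward steps, which never help. Hence the expected number of adopters is
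$$N\lambda+\zeta\big(\text{expected gain of the null run}\pm\zeta\cdot\mathrm{poly}(f,D,M)\big).$$

Conversely, a descent strategy can be followed until its tosses run out. Each toss increases the depth by at least $1/(2M)$ in expectation. By Hoeffding's inequality, a polynomial $N$ makes the loss from this truncation less than $\zeta$. For large enough $f$, all these errors, in units of descent gain, are below $\rho^D\sigma$. The instance has polynomial size, and all its probabilities are below $1/2$.

Suppose we can compute $\mathrm{OPT}$. For $t=0$ and $t=1/2$, the second expression in Lemma 9 is the larger one. The difference of the two optima therefore gives $\Gamma$ to within $O(m\rho^D\sigma/\tau)$.

Suppose instead that we can follow an optimal strategy. Report rejections until it first names a non-guard area. Its null run is optimal for the descent game up to the errors above. So this area tells us which expression in Lemma 9 is larger, unless they differ by $O(m\rho^D\sigma)$. They are equal at $t=(1-\Gamma/\rho)/(1-\Gamma)$. Bisection on $t$ gives $\Gamma$ to within $O(mM\rho^D\sigma/\tau)$.

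Finally, Lemma 8 gives
$$\Gamma(\Psi^*-\omega^{m+1}/2)-\Gamma(\Psi^*+\omega^{m+1}/2)=\sigma(1-\rho)\rho^{2m}\big(\lambda(1-\lambda)\big)^m\cdot\#\{\text{solutions}\}.$$
For a large enough polynomial $D$, either estimate of $\Gamma$ determines the number of solutions. ∎

## C Missing Proofs

### C.1 Proof of Lemma 1

Raising the balance never makes a move illegal. Given a spreading strategy, collect each area that is forced to accept, discard each area that is forced to reject, and poll the others. The game balance stays at least the true balance, and the gain is unchanged.

Conversely, given a game strategy, schedule each area when it is polled or collected, and leave the others to the end. If a polled area is forced to accept, give the game an independent outcome with the correct law. The true balance stays at least the game balance, and the number of adopters is at least the gain.

In the relaxed game, suppose $i$ can be collected. Collect it and then imitate an optimal strategy, simulating the outcome of $i$ if that strategy polls it. We lead by one, in balance and in gain, until it uses $i$. We are never behind afterwards. So collecting $i$ is optimal. Discards can simply be omitted. Backward induction now gives a deterministic eager optimum. ∎

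### C.2 Proof of Lemma 2

Let $p^*=\max_ip_i$ and $p_0=\varepsilon/n^3$. Scheduling the best area first shows that $\mathrm{OPT}\ge p^*$. The case $p^*=0$ is trivial.

Fix a deterministic spreading strategy. Let $a_i$ be its number of adopters when only $i$ initially prefers acceptance. There are no adopters if no area prefers acceptance. So its value differs from $\sum_ip_ia_i$ by at most $n(\sum_ip_i)^2$.

If $0<p^*<p_0$, multiply every probability by $p_0/p^*$. For every strategy, the old value and $p^*/p_0$ times the new value differ by at most $2\varepsilon p^*$. So near-optimality transfers back with relative loss $O(\varepsilon)$.

We may now assume $p^*\ge p_0$. Move each probability to the nearest point of $[\varepsilon^2/n^5,\,1-\varepsilon^2/n^5]$. By coupling the initial preferences, this changes the value of any strategy by at most $\varepsilon^2/n^3=\varepsilon p_0$. ∎

### C.3 Proof of Lemma 7

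Let $\mathcal B$ be a standard Brownian motion. To generate $X_i-\mu_i$, run $\mathcal B$ until its increment first leaves $(-1-\mu_i,1-\mu_i)$. The exit point has the correct law, and the time taken, $\tau_i$, has conditional mean $1-\mu_i^2$.

From any point of an interval of length $2$, the expected exit time is at most $1$. Kac's moment formula [6] therefore gives $E\tau_i^k\le k!\,(1-\mu_i^2)$. So for $|\theta|\le1/2$, conditionally on the past,
$$E\exp\big(\theta(\tau_i-(1-\mu_i^2))\big)\le\exp\big(2\theta^2(1-\mu_i^2)\big).$$
Apply the resulting supermartingale with $\theta=\pm\frac12\sqrt{L/v}$. It shows that $\tau=\sum\tau_i$ satisfies $|\tau-W|=O(\sqrt{Lv})$ w.h.p.

By the reflection principle and a union bound, w.h.p.
$$|\mathcal B(t)-\mathcal B(v)|\le\sqrt{L\lceil|t-v|\rceil}\qquad\text{for all }0\le t\le O(n).$$
Take $t=\tau$ and $Z=\mathcal B(v)/\sqrt v$. Since $\sum(X_i-\mu_i)=\mathcal B(\tau)$, the claimed bound follows. ∎
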